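# How Much Can Subagging Gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subagging averages regression trees grown on subsamples of size $k$ out of $n$. We determine how much it gains over a single tree for greedy CART without sample splitting, with one covariate, Gaussian errors and a smooth regression function. First, a tree of rate-optimal size is asymptotically unbiased, because the errors of successive splits add up like a random walk and shift the partition by many leaves. Second, if $k/n\to\alpha$, the smallest risk of subagging over all leaf sizes is of exact order $\alpha^{1/3}$ times the smallest risk of a single tree. Third, for trees with $N$ leaves we compute the limiting ratio of the two risks. It falls from one to zero, along an explicit curve, as $N$ crosses $k^{1/3}/\sqrt{\log k}$. In this range subagging removes all of the leading-order variance, even when each subsample omits a vanishing fraction of the data.

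## 1 Introduction

A CART regression tree (Breiman et al., 1984) splits the covariate space greedily and predicts by the mean response in each leaf. Bagging (Breiman, 1996) and subagging average many such trees, each grown on a resampled dataset. The usual explanation of their success is that they reduce the variance and leave the bias alone. Bühlmann and Yu (2002) made this precise for trees with one split. Such trees are not consistent, and the improvement is confined to a shrinking neighbourhood of the split.

Revelas, Boldea and Werker (2024) compared the two methods *across* tree sizes, in simulations with one uniform covariate and Gaussian errors. They found that the improvement grows with the number of splits, that subagging very large trees loses to a well-sized single tree, and that half-subagging gains a factor of about two when both methods are optimally sized. They also argued heuristically that the two methods have similar bias when the number of splits is the same. These findings raise two questions. *How large is the gain over the best single tree as $n$ grows? And at what tree size does subagging start to matter?*

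We answer both questions in the setting of those simulations, for general smooth regression functions. The trees use the empirical CART criterion, and the same observations determine the splits and the leaf means. There are three results.

First, *a tree of rate-optimal size has no bias to leading order* (Theorem 1). A regressogram of this size has squared bias and variance of the same order. CART behaves differently. Each split misses the middle of its cell by about $n^{-1/3}$, whatever the depth, and passes the error on to its descendants. After about $\log n$ levels the partition has moved by $n^{-1/3}\sqrt{\log n}$, which is much more than the length of a leaf.

Second, *optimally sized subagging with $k/n\to\alpha$ has risk of exact order $\alpha^{1/3}n^{-2/3}$* (Theorem 2). No leaf size lets half-subagging gain more than a constant factor over the best single tree. Smaller subsample fractions gain an arbitrarily large factor.

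Third, *subagging starts to matter at $k^{1/3}/\sqrt{\log k}$ leaves* (Theorem 3). Well below this size it removes a vanishing share of the risk. Somewhat above it, it removes a share tending to one. We give the exact transition curve.

**Related work.** Cube-root asymptotics (Kim and Pollard, 1990) for a single split are due to Bühlmann and Yu (2002) and Banerjee and McKeague (2007). Scornet et al. (2015), Chi et al. (2022) and Klusowski and Tian (2024) prove consistency or upper bounds for greedy trees and forests, but these bounds do not separate the ensemble from one tree. For a single tree with one covariate, see Cattaneo et al. (2022), Bettinger et al. (2026) and Xu et al. (2026). Su et al. (2026) decompose the variance of subagging for a general base learner, and Mei et al. (2024) compare trees and forests under population splits.

Gains from averaging are well understood when the partition is drawn independently of the responses (Genuer, 2012; Arlot and Genuer, 2014; Mourtada et al., 2020). In particular, Arlot and Genuer study a randomly shifted regular grid as a toy model. We show that CART generates such a shift by itself. Fully grown trees with one covariate are nearest-neighbour rules, for which subagging is also understood (Biau et al., 2010), but there the splitting criterion plays no role. The closest precedent for the exponent $1/3$ is Banerjee et al. (2019), who average isotonic estimators over disjoint subsamples. Like their gain, ours holds at each fixed regression function, and we claim no uniformity. We know of no earlier result that determines the gain from subagging for consistent greedy trees.

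**Organization.** Section 2 describes the model and the estimators. Section 3 treats the bias of one tree. Sections 4, 5 and 6 treat subagging of optimally sized, smaller and large trees. Section 7 concludes. All proofs are in the appendix.

## 2 Regression Trees and Subagging

We observe $n$ independent copies of $(X,Y)$, where $Y=f(X)+\varepsilon$.

**Assumption 1 (DGP).** $X\sim\mathcal U[0,1]$, $f\in C^2[0,1]$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$.

The risk of an estimator $T$ on an interval $I$ is $\mathcal R_I(T)=\mathbb E\int_I(T-f)^2$, and $\mathcal R=\mathcal R_{[0,1]}$.

### 2.1 The CART Criterion and the Error of a Split

Order the $\nu$ observations of a cell by their covariate. For the split after the $i$th, let $\mu_L,\mu_R$ be the mean responses on the two sides, $\Delta=\mu_R-\mu_L$ and $\bar\mu=(\mu_L+\mu_R)/2$. CART maximizes
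$$\Gamma(i)=\frac{i(\nu-i)}{\nu}\,\Delta^2$$
over the admissible splits. The threshold is placed between the two adjacent covariate values by any fixed rule.

**Proposition 1.** *For $i<i'$, with primes referring to the split $i'$,*
$$\Gamma(i')-\Gamma(i)=-(\Delta+\Delta')\sum_{j=i+1}^{i'}Y_j+(i'-i)(\Delta\bar\mu'+\Delta'\bar\mu).$$

We use this identity to show that, in a short cell with a strong enough signal, the split approximately minimizes a Brownian motion plus a parabola. With $k$ observations in total, its distance from the population split is about
$$(4\sigma/|f'|)^{2/3}\,k^{-1/3}\,Z. \tag{1}$$
Here $Z$ has Chernoff's distribution: it minimizes $B(t)+t^2$ for a two-sided standard Brownian motion $B$. It is symmetric, with $\mathbb V[Z]\approx0.264$ (Groeneboom and Wellner, 2001). *The length of the cell does not appear in (1).*

### 2.2 Two Stopping Rules

**Rule 1: minimum leaf size.** A split is admissible if it leaves at least $h$ observations on each side, where $1\le h\le k$. The tree is grown until no split is admissible, so every leaf holds between $h$ and $2h-1$ observations. This is Implementation 1 of Revelas et al. (2024).

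**Rule 2: fixed depth.** All splits are admissible, and the tree is grown to depth $D$. We write $N=2^D$ for the number of leaves of the complete tree.

### 2.3 The Risk of Subagging

Let $T_k$ be a tree grown on $k$ observations, and let $\bar T_{n,k}$ be the average of the trees grown on all subsamples of size $k$. Thus $\bar T_{n,n}=T_n$. By Hoeffding (1948),
$$\mathbb E\bar T_{n,k}(x)=\mathbb ET_k(x),\qquad \mathbb V[\bar T_{n,k}(x)]\le\frac kn\,\mathbb V[T_k(x)]. \tag{2}$$
Using finitely many random subsamples never lowers the risk, and raises it by at most $\mathcal R(T_k)$ divided by their number.

## 3 Trees of Optimal Size Are Asymptotically Unbiased

Under Rule 1, the leaf of $x$ consists of consecutive observations among the $2h$ nearest on either side of $x$. Doob's inequality therefore gives
$$\sup_x\mathbb E\,(T_k(x)-f(x))^2\le C\,(h^{-1}+h^2/k^2), \tag{3}$$
which is of order $k^{-2/3}$ when $h\asymp k^{2/3}$.

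**Assumption 2 (no flat parts).** $f'\neq0$ almost everywhere.

**Theorem 1.** *Under Assumptions 1 and 2, and Rule 1 with $h\asymp k^{2/3}$,*
$$\int_0^1\big(\mathbb ET_k(x)-f(x)\big)^2\,dx=o(k^{-2/3}).$$

Theorem 2 shows that $\mathcal R(T_k)\ge ck^{-2/3}$, so the risk of such a tree is asymptotically all variance.

We sketch the argument. The aim is to shift the partition near $x$ by a fixed number of leaves without changing its law. Done in one step, this has a cost of order one in squared Hellinger distance. Spread over $\log k$ levels, it costs about $(\log k)^{-2}$ per level, which tends to zero in total. This device comes from the Mermin–Wagner theorem in statistical physics (Mermin and Wagner, 1966; Pfister, 1981). It follows that the bias is nearly constant over many leaves. Its average over many leaves is nearly zero, because a tree preserves the sum of the responses in each leaf.

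## 4 Subagging Optimally Sized Trees

Let $\mathcal R^*(n,k)=\min_h\mathcal R(\bar T_{n,k})$ under Rule 1.

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $0<c<C$, depending only on $f$ and $\sigma$, such that whenever $k/n\to\alpha\in(0,1]$,*
$$c\,\alpha^{1/3}\le\liminf_{n\to\infty} n^{2/3}\mathcal R^*(n,k)\le\limsup_{n\to\infty} n^{2/3}\mathcal R^*(n,k)\le C\,\alpha^{1/3}.$$
*The upper bound is attained by $h=\lceil k^{2/3}\rceil$. The lower bound needs only Assumption 1 and a nonconstant $f$.*

The case $k=n$ is the single tree. Hence *the ratio of the best subagging risk to the best single-tree risk is asymptotically of order $\alpha^{1/3}$*. The function $f$ need not be monotone, and its population splits need not be unique. A diagonal argument also gives a sequence $k=o(n)$ along which the ratio tends to zero.

The upper bound follows from (2), (3) and Theorem 1. Without Theorem 1, the available bound would be of order $\alpha^{-2/3}n^{-2/3}$, which gets worse as $\alpha$ decreases.

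The lower bound is more delicate. One might hope to use long leaves, so that their means are precise, and let the random shift remove the bias. This fails because each split is attracted by the noise within $k^{-1/3}$ of it. We measure the attraction by a covariance between the fit and the noise, in the spirit of the degrees of freedom of Ye (1998). A split contributes in proportion to its jump, and the jumps add up to the variation of $f$ however few they are. Averaging over subsamples leaves this covariance unchanged.

## 5 Subagging Smaller Trees

We now give both methods the same number of splits, using Rule 2. The *population tree* is grown with the population version of the criterion. Let $\ell(x)$ be the length of its depth-$D$ cell containing $x$.

**Assumption 3 (population splits).** $I\subset(0,1)$ is a compact interval on which $f'\ne0$. In every cell of the population tree that meets some fixed neighbourhood of $I$, the criterion has a unique maximizer, with negative second derivative there.

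This restricts only finitely many cells, since short cells satisfy it automatically. It holds for nonconstant linear $f$ and for $f(x)=x^2$, where the logarithm of the criterion has negative second derivative. It implies $\ell\asymp1/N$ on $I$. Define
$$\Theta(z)=\frac6{\pi^2}\sum_{j\ge1}\frac{e^{-4\pi^2j^2z}}{j^2},\qquad z(x)=\frac{\mathbb V[Z]}3\left(\frac{4\sigma}{|f'(x)|}\right)^{4/3}\frac{D}{k^{2/3}\ell(x)^2}.$$
The function $\Theta$ decreases from $\Theta(0)=1$ to $\Theta(\infty)=0$.

**Theorem 3.** *Under Assumptions 1 and 3, and Rule 2 with $N\to\infty$ and $N=o((k/\log k)^{1/3})$,*
$$\mathcal R_I(T_k)=\frac1{12}\int_If'^2\ell^2+o(N^{-2}), \tag{4}$$
$$\int_I(\mathbb ET_k-f)^2=\frac1{12}\int_If'^2\ell^2\,\Theta(z)+o(N^{-2}). \tag{5}$$
*If also $(1-k/n)\log k\to\infty$, then*
$$\mathcal R_I(\bar T_{n,k})=\frac1{12}\int_If'^2\ell^2\,\Theta(z)+o(N^{-2}). \tag{6}$$

Formula (4) also applies to $T_n$, and $z\asymp N^2k^{-2/3}\log N$. So within the range of the theorem,
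$$\frac{\mathcal R_I(\bar T_{n,k})}{\mathcal R_I(T_n)}\longrightarrow\begin{cases}1&\text{if }N\ll k^{1/3}/\sqrt{\log k},\\[2pt]0&\text{if }N\gg k^{1/3}/\sqrt{\log k}.\end{cases}$$
For linear $f$ the ratio is $\Theta(z)+o(1)$. This quantifies the finding that the improvement grows with the number of splits.

Comparing (5) and (6) shows that *subagging removes all of the leading-order variance*, whereas (2) guarantees only the fraction $1-k/n$. It is enough to omit many more than $n/\log n$ observations. The reason is that two trees whose splits have drifted apart consult different observations from then on, however much their subsamples overlap.

The theorem also limits the equal-bias heuristic of Revelas et al. (2024). At the transition, half-subagging has $2^{2/3}z$ where the full-sample tree has $z$. Its leading-order bias is therefore strictly smaller.

## 6 Subagging Large Trees

**Proposition 2.** *Under Assumption 1 and Rule 1, let $k/n\to\alpha\in(0,1]$. There is $c_\alpha>0$ such that $\mathcal R(\bar T_{n,k})\ge c_\alpha/h$ for all large $n$ and all $h\le k^{2/3}$.*

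This is a one-covariate counterpart, for adaptive splits, of the bound of Lin and Jeon (2006). Subagging with $h=o(n^{2/3})$ thus loses to the best single tree by an unbounded factor. The optimal number of splits under Rule 1 is $O(n^{1/3})$ for both methods, so the roughly linear growth seen in small simulations cannot persist under this rule.

## 7 Conclusion

With one covariate, greedy CART randomizes its own partition by accumulating split errors. This turns approximation error into variance, which subagging can remove. The same errors tie the fit to the noise and limit the gain over the best single tree to the order $\alpha^{1/3}$.

The results do not cover several active covariates. There, heuristically, split errors grow geometrically with depth, so the last levels dominate and we expect no accumulation. The optimal risk for $k$ polynomially smaller than $n$ also remains open.

## Appendix A. Proofs

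### A.1 Proof of Proposition 1

Up to a constant, $\Gamma(i)=i\mu_L^2+(\nu-i)\mu_R^2$. Suppose a group of size $q$ and mean $\mu$ changes its size by $u$ and its sum by $s$, and has new mean $\mu'$. Then $(q+u)\mu'^2-q\mu^2=s(\mu+\mu')-u\mu\mu'$. Apply this to both sides of the split and use $\mu_R\mu_R'-\mu_L\mu_L'=\Delta\bar\mu'+\Delta'\bar\mu$. ∎

### A.2 Rescaling and Preliminary Lemmas

Dividing $Y$ by $\sigma$, we take $\sigma=1$. Consider a tree on $k$ observations, ordered by their covariate. Put
$$K=k^{1/3},\qquad\mathbb G=K^{-2}\mathbb Z,\qquad M=h/K^2,\qquad g(s)=Kf(s/K),$$
with $h=1$ under Rule 2. Then $g'(s)=f'(s/K)$ and $|g''|\le C/K$. We identify the split after observation $i$ with the *cut* $i/K^2\in\mathbb G$, and cells with subintervals of $[0,K]$. Step lengths are tacitly rounded to $\mathbb G$. Ties between cuts have probability zero.

Let $\Lambda(i/K^2)=K^{-1}\sum_{j\le i}Y_j$. On the grid, $\Lambda=F+W$. Here $F$ is the piecewise linear function built in the same way from the $f(X_j)$, and $W$ is a two-sided standard Brownian motion independent of the covariates. From now on, $\mu_L,\mu_R,\Delta,\bar\mu$ refer to slopes of chords of $\Lambda$, which are $K$ times the mean responses. Let $\mathcal T(s)$ be the slope over the leaf containing $s$, and let $\delta(t)$ be the jump of $\mathcal T$ at a cut $t$.

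By the Dvoretzky–Kiefer–Wolfowitz inequality and a Gaussian union bound, there is an event $\Omega$ of probability at least $1-k^{-10}$ on which
$$\max_i|KX_i-i/K^2|\le C\sqrt{(\log K)/K},\qquad |W(t)-W(t')|\le C\sqrt{(|t-t'|+K^{-2})\log K}$$
for $t,t'\in[-K,2K]$. By Cauchy–Schwarz, $\Omega^c$ contributes negligibly to all expectations below. On $\Omega$, the function $KT_k(\cdot/K)$ is obtained from $\mathcal T$ by moving each jump by at most $C\sqrt{(\log K)/K}$. Moreover,
$$|F'-g|\le CK^{-1/3},\qquad \omega_r(t):=\sup_{t'\in[0,K],\,|t'-t|\ge r}\frac{|W(t')-W(t)|}{|t'-t|}\le C\sqrt{\frac{\log K}r}\quad(r\ge K^{-2}). \tag{7}$$

Under Rule 1, leaves have length in $[M,2M)$, and the primitive $\hat\Lambda$ of $\mathcal T$ interpolates $\Lambda$ at the cuts. So on $\Omega$, for $M\ge K^{-1/10}$,
$$\sum_t|\delta(t)|\le CK\big(1+M^{-3/2}\sqrt{\log K}\big),\qquad |\hat\Lambda-F-W|(s)\le C(M+M^2)+2\operatorname*{osc}_{[s-2M,s+2M]}W. \tag{8}$$

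Fix a compact interval $I_0\subset(0,1)$ on which $0<\lambda_0\le f'\le1.1\lambda_0$, and let $I_1$ be its middle third. Up to changing the sign of $Y$, every interior point with $f'\neq0$ lies inside such an $I_1$. Call a cell *regular* if it is contained in $KI_0$. Constants may depend on $I_0$.

For a cell $[a,b]$ of length $L$, write $\bar g$ for the mean of $g$ over an interval and define
$$\varphi(t)=\varphi(a,t,b)=g(t)-\tfrac12\big(\bar g[a,t]+\bar g[t,b]\big).$$
The population criterion $\Gamma_0$ has derivative $-2(\bar g[t,b]-\bar g[a,t])\varphi(t)$. Each partial derivative of $\bar g[a,t]$ is half a weighted average of $g'$. Hence, for any $\lambda$,
$$\nabla\varphi=\lambda\big(-\tfrac14,\tfrac12,-\tfrac14\big)+O\big(\sup\nolimits_{[a,b]}|g'-\lambda|\big). \tag{9}$$
In a regular cell, $\partial_t\varphi\ge0.45\lambda_0$ and $4\varphi(t)=\lambda_1(t-a)-\lambda_2(b-t)$, where $\lambda_1,\lambda_2$ are averages of $g'$. So $\varphi$ has a unique zero $\tau=\tau(a,b)$, and
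$$\min(\tau-a,b-\tau)\ge\frac L{2.1},\qquad \Big|\tau-\frac{a+b}2\Big|\le\frac{CL^2}K,\qquad \partial_a\tau,\ \partial_b\tau=\frac12+O(L/K). \tag{10}$$

Lemmas 1–3 hold on $\Omega$ for large $k$. They use the covariates only through (7).

**Lemma 1.** *Let $h/k\to0$. At most $C$ irregular nodes meet $KI_1$, and their children have length at least $cK$. The cut of a regular cell with $L\ge C(\log K)^{1/3}$ lies in its middle half.*

*Proof.* For all cells and cuts, $|\sqrt\Gamma-\sqrt{\Gamma_0}|\le C\sqrt{\log K}+CK^{-1/3}\sqrt L$.

An irregular cell meeting $KI_1$ contains an outer third of $KI_0$, on which $g$ is not constant. By compactness, $\max\Gamma_0\ge cK^3$ in all such cells. Also $\Gamma_0(t)\le CK^2\min(t-a,b-t)$. So the population maximizer is admissible after rounding, and both children of the empirical cut have length at least $cK$. These nodes form a rooted subtree, which bounds their number.

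In a regular cell, $\Gamma_0(t)$ lies between $1$ and $1.21$ times $\lambda_0^2L(t-a)(b-t)/4$. Comparing with the midpoint gives the last claim. ∎

**Lemma 2.** *Let $r\ge K^{-1/3}$, and suppose the cut $\hat t$ of $[a,b]$ is at distance at least $r$ from both ends.*

1. *If $\hat t\pm r$ are admissible, then $|\varphi(\hat t)|\le C(r+\omega_r(\hat t))$.*
2. *If the cell is regular and $M^2\le rK$, then $|\hat t-\tau|\le C(r+\omega_r(\hat t))$.*

*Only the comparisons of $\hat t$ with $\hat t\pm r$ are used.*

*Proof.* Suppose $\Delta>0$ at $\hat t$. If $\hat t+r$ is admissible, the slope of $\Lambda$ over $[\hat t,\hat t+r]$ is at least $\bar\mu$. Otherwise, moving this block to the left child would reduce the residual sum of squares, even with the two means held fixed. Likewise, the slope over $[\hat t-r,\hat t]$ is at most $\bar\mu$ if $\hat t-r$ is admissible. For $\Delta<0$ both inequalities are reversed. The two slopes equal $g(\hat t)$, and $\bar\mu$ equals $g(\hat t)-\varphi(\hat t)$, up to $O(r+\omega_r(\hat t))$. This proves part 1.

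For part 2, if $\Delta\le0$ then $L\le C(r+\omega_r(\hat t))$ and we are done. Let $\Delta>0$. By (10), $\tau$ is within $Cr$ of an admissible cut. So if $\hat t<\tau-C'r$, with $C'$ large, then $\hat t+r$ is admissible, and
$$-C(r+\omega_r(\hat t))\le\varphi(\hat t)\le-0.45\lambda_0(\tau-\hat t).$$
The other side is symmetric. ∎

**Lemma 3.** *Let $V$ be an interval of length at most $2R$, $R\ge1$, that lies in the middle half of a regular cell and contains its cut $\hat t$. Let $\eta\ge\max(K^{-1/3},R^2/L)$ be small. Suppose that for some $m$ and $\lambda$,*
$$|\varphi(t)-\lambda(t-m)/2|\le\eta\quad\text{and}\quad\omega_{L/4}(t)\le\eta\qquad(t\in V).$$
*Then, for every admissible $t\in V$,*
$$W(\hat t)+\tfrac\lambda4(\hat t-m)^2\le W(t)+\tfrac\lambda4(t-m)^2+C\eta|t-\hat t|.$$

*Proof.* On $V$ we have $\Delta\ge cL$, while $\Delta$ and $\bar\mu$ vary by $O(R)$. Divide Proposition 1 by $\Delta(t)+\Delta(\hat t)$ to get
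$$0\le\Lambda(t)-\Lambda(\hat t)-(t-\hat t)\Big(\frac{\bar\mu(t)+\bar\mu(\hat t)}2+O(R^2/L)\Big).$$
Now $\bar\mu=g-\varphi+O(\eta)$, and the slope of $F$ between $\hat t$ and $t$ is $(g(t)+g(\hat t))/2+O(\eta)$. The right side therefore equals
$$W(t)-W(\hat t)+(t-\hat t)\big(\lambda(t+\hat t-2m)/4+O(\eta)\big).\qquad∎$$

For a two-sided standard Brownian motion $B$, a closed set $A$ and $\lambda\in[\lambda_0,1.1\lambda_0]$, let $Z_A(m)$ be the largest minimizer over $A$ of
$$H_m(t)=B(t)+\tfrac\lambda4(t-m)^2.$$
For $A=\mathbb R$ this is the process studied by Groeneboom (1989). By translation and scaling, $Z_{\mathbb R}(m)-m$ has the law of $(4/\lambda)^{2/3}Z$.

**Lemma 4.** *Suppose $A$ has a point within a bounded distance of $m$.*

1. *$Z_A$ is nondecreasing, and $\mathbb P(|Z_A(m)-m|>R)\le Ce^{-cR^3}$.*
2. *For $|v|\le1\le R$, the squared Hellinger distance between the laws of $Z_A(m)$ and $Z_A(m+v)$ is at most $C(Rv^2+e^{-cR^3})$.*
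3. *For $K^{-2}\le\eta\le1$, $\ \mathbb P\big(Z_{\mathbb G}(m-\eta)\ne Z_{\mathbb G}(m+\eta)\big)\le C\eta\log K$.*
4. *Let $z_\pm=Z_A(m\pm4\eta/\lambda)$ and $\eta'\ge0$. If $\hat t\in A$ and $H_m(\hat t)\le H_m(z_\pm)+\eta|\hat t-z_\pm|+\eta\eta'$ for both signs, then $z_--\eta'\le\hat t\le z_++\eta'$.*

*Proof.* Replacing $m$ by $m+v$ adds $-\lambda vt/2$ to $H_m$, up to a constant. This gives monotonicity. It also gives $H_m(\hat t)-H_m(z_\pm)\ge\pm2\eta(\hat t-z_\pm)$, and hence part 4. The tail bound follows from the reflection principle on dyadic shells around $m$.

In part 2, we may restrict both minimizations to $[m-R,m+R]$ at a cost of $Ce^{-cR^3}$. On that interval the Cameron–Martin formula bounds the effect of the added drift by $CRv^2$.

For part 3, translation invariance bounds the probability by $C\eta$ times the expected number of jumps of $Z_{\mathbb G}$ on $[-2,2]$. Each value of $Z_{\mathbb G}$ is a vertex of the convex minorant of $H_0$ on $\mathbb G$. A vertex in $[j,j+1]$ is also a vertex of the minorant of the restriction to that interval.

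Sparre Andersen (1954) showed that, for a random walk with $q$ continuous i.i.d. steps, the number of faces of the minorant is distributed as a sum of independent Bernoulli$(1/i)$ variables, $i\le q$. Linear drift does not change the vertices. The remaining parabolic drift on a unit interval has a likelihood ratio bounded in $L^2$. So the number of vertices in $[j,j+1]$ has second moment $O(\log^2K)$. The interval $[Z_{\mathbb G}(-2),Z_{\mathbb G}(2)]$ meets $[j,j+1]$ with probability at most $Ce^{-c|j|^3}$. Apply Cauchy–Schwarz and sum over $j$. ∎

### A.3 Proof of Theorem 1

Here $M\asymp1$. Let $\mathcal E(s)=\mathcal T(s)-g(s)$ and $\beta(s)=\mathbb E\,\mathcal E(s)$. The second moments of $\mathcal E(s)$ are uniformly bounded.

#### A.3.1 Reduction to translation invariance

By (3), the rescaled bias is uniformly bounded. By (8), the $L^1$ distance between $KT_k(\cdot/K)$ and $\mathcal T$ is $o(K)$ on $\Omega$. Countably many intervals $I_1$ cover almost all of $[0,1]$. It is therefore enough to prove $\int_{KI_1}|\beta|=o(K)$.

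By (7) and (8), the average of $\beta(s+u)$ over $u\in\mathbb G\cap[0,U]$ is $O(1/U)+o(1)$ for each fixed $U$. So it suffices to prove the following claim and then let $U\to\infty$.

*Claim.* For all $s\in KI_1$ outside a set of measure $o(K)$, the Lévy–Prokhorov distance between the laws of $\mathcal E(s)$ and $\mathcal E(s+u)$ tends to zero, uniformly in $u\in\mathbb G\cap[0,U]$.

Let $J=[s-K^{1/3},s+K^{1/3}]$ and $D=\lfloor\frac18\log_2K\rfloor$. Let $C_0=[a_0,b_0]$ be the first cell of length at most $K^{1/4}$ on the path to $s$. On $\Omega$ its length is at least $K^{1/4}/4$, by Lemma 1. Put $y=(s-a_0)/(b_0-a_0)$, and consider the conditions

- (a) no irregular ancestor of $s$ is cut inside $J$;
- (b) $\operatorname{dist}(2^dy,\mathbb Z)\ge(\log K)^{-2}$ for $0\le d\le D$.

For each realization in $\Omega$, they fail on a set of $s$ of measure $O(K/\log K)$. By Fubini's theorem, outside a deterministic set of measure $o(K)$ they hold with probability $1-o(1)$. Fix such an $s$ and put $\lambda=g'(s)$.

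Given the covariates, change the means of the responses in $J$ so that $F$ has the same grid increments there as a primitive of $g(s)+\lambda(\cdot-s)$. On $\Omega$, slopes change by $O(K^{-1/3})$ on an interval of length $2K^{1/3}$. The Kullback–Leibler divergence is thus $O(K^{-1/3})$, and (7) remains valid. We may therefore assume that the signal is exactly linear on $J$.

#### A.3.2 A cell whose interior is unexplored

Define a modified path to $s$. In an irregular cell, take the best admissible cut outside $J$. In a regular cell, take the best cut within $\log K$ of $\tau$. Stop at the first cell of length at most $K^{1/4}$. By (a), and Lemma 2 with $r=\min(1,M)$, this is the true path with probability $1-o(1)$. We use it to redefine $C_0$.

Call $(a_0+2\log K,\,b_0-2\log K)$ the *core* of $[a_0,b_0]$. The event $\{C_0=[a_0,b_0]\}$ depends only on the covariates and on $W$ outside this core. Indeed, every earlier cut lies outside $(a_0,b_0)$, and its competitors lie outside $J$ or within $2\log K$ of it.

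By the Markov property, the bridge of $W$ on the core is independent of this event. Complete the bridge with independent randomness to a two-sided Brownian motion $B$ whose increments are independent of $C_0$. On the core, $W-B$ is linear, with slope at most $K^{-1/9}$ in absolute value with probability $1-o(1)$. We now condition on a value of $C_0$ satisfying (b).

#### A.3.3 An exact recursion

Follow the left and right turns given by the binary digits of $y$ for $D$ levels below $C_0$. Let $V_d$ be the window of half-width $\log^2K$ around the dyadic point of $C_0$ reached at level $d$. These windows are disjoint and lie in the core. Extend the increments of $B$ on each $V_d$ independently, obtaining independent two-sided Brownian motions $B_d$. Define
$$t_d=Z_{\mathbb G}(m_d)\ \text{ computed from }B_d,\qquad m_d=\tfrac12(t_{l(d)}+t_{r(d)}). \tag{11}$$
Here $l(d),r(d)<d$ index the ends of the current cell, with $t_{-1}=a_0$ and $t_0=b_0$.

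With probability $1-o(1)$, the true cuts are exactly $t_1,\dots,t_D$. To see this, let $\eta=K^{-1/20}$. By Lemma 4(1) and 4(3), with probability $1-o(1)$ we have, for every $d$,
$$|t_d-m_d|\le\sqrt{\log K},\qquad Z_{\mathbb G}(m_d-C\eta)=Z_{\mathbb G}(m_d+C\eta).$$
In particular, $m_d$ and $t_d$ are within $O(\log^{3/2}K)$ of the centre of $V_d$. Suppose the true cuts agree with (11) before level $d$. By Lemma 2 the next true cut lies in $V_d$. Its cell has length between $cK^{1/8}$ and $K^{1/4}$, so Lemma 3 applies with this $\eta$ and $m=m_d$. We may replace $W$ by $B$ in its conclusion. Lemma 4(4) with $\eta'=0$ then identifies the cut as $t_d$.

#### A.3.4 Spreading a shift over many levels

Let $u_d$ be $u\min(1,3d/D)$ rounded to $\mathbb G$, with $u_{-1}=u_0=0$. By (b), both ends of the current cell were created within the last $C\log\log K$ levels. Hence
$$v_d:=u_d-\tfrac12(u_{l(d)}+u_{r(d)})=O(\log\log K/\log K).$$
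Given its past, the sequence $t_d+u_d$ has transition law $Z_{\mathbb G}(m+v_d)$, where $m$ is the midpoint of its own current cell. The original sequence has transition law $Z_{\mathbb G}(m)$.

The Hellinger affinity of two sequential laws is at least the product of the smallest one-step affinities. By Lemma 4(2) with $R=\log\log K$, the squared Hellinger distance between the two sequences is at most
$$CD\Big(\frac{(\log\log K)^3}{\log^2K}+e^{-c(\log\log K)^3}\Big)\longrightarrow0.$$
Let $[a,b]$ be the cell after $D_1=\lfloor2D/3\rfloor$ levels. Both of its ends were created after level $D/3$. Thus the laws of $(a,b)$ and $(a+u,b+u)$ are at total variation distance $o(1)$.

#### A.3.5 The remaining levels

Remove margins of length $2\log^2K$ from the dyadic cell of level $D_1$. The remaining interval is disjoint from $V_1,\dots,V_{D_1}$ and contains the later windows. By (b), with probability $1-o(1)$ it also contains the cell of level $D$, and that cell contains $s$ and $s+u$. Extend the increments of $B$ on this interval to a Brownian motion $B^*$ independent of $(a,b)$.

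By Lemma 4(1), with probability $1-o(1)$ the minimizers for $d>D_1$ lie in their windows whether computed from $B_d$ or from $B^*$. They then coincide.

Starting from $[a,b]$, run (11) with $B^*$ down to level $D$. In the resulting cell, grow CART with cumulative sum $\lambda t^2/2+B^*(t)$. Let $\Phi_{a,b}(t)$ be the fit minus $\lambda t$, set to zero where undefined. Adding a constant to all responses in a cell does not change its cuts. So, with probability $1-o(1)$,
$$\mathcal E(s)=\Phi_{a,b}(s)+o(1),\qquad\mathcal E(s+u)=\Phi_{a,b}(s+u)+o(1).$$
By A.3.4, the law of $\Phi_{a,b}(s+u)$ is within $o(1)$ of the law of $\Phi_{a+u,b+u}(s+u)$. By translation invariance, the latter is the law of $\Phi_{a,b}(s)$. This proves the claim and the theorem. ∎

### A.4 Proof of Theorem 2

The upper bound was derived in Section 4. We prove $\mathcal R(\bar T_{n,k})\ge ck^{1/3}/n$ for every $h$ and large $n$, with $c$ independent of $\alpha$.

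#### A.4.1 Very short and very long leaves

If $M\le K^{-1/10}$, Proposition 2 gives a risk of at least $c_\alpha k^{-19/30}$. This exceeds $k^{1/3}/n$ for large $n$.

Suppose $M\ge\epsilon\sqrt K$ for a fixed $\epsilon>0$. Let $\Pi$ be the $L^2[0,1]$ projection on functions that are constant on the leaves. There are at most $\sqrt K/\epsilon$ leaves, and $f'\ge\lambda_0$ on $I_0$, so $\|f-\Pi f\|^2\ge c\epsilon^2/K$. On $\Omega$ we have $\|T_k-\Pi f\|_\infty=o(1/K)$. Hence
$$\langle f-\mathbb ET_k,f\rangle=\mathbb E\|f-\Pi f\|^2+o(1/K)\ge c\epsilon^2/K.$$
The integrated squared bias is therefore at least $c\epsilon^4K^{-2}\ge c\epsilon^4k^{1/3}/n$.

#### A.4.2 A covariance that survives averaging

Let $K^{-1/10}\le M\le\sqrt K$. Fix a smooth nonzero $\chi\ge0$ supported in the interior of $I_1$. A *kernel* is a smooth, even, compactly supported function $\kappa$ with $\int\kappa=0$. Put
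$$\Psi=\kappa*W,\qquad\mathcal C=\mathbb E\sum_{\text{cuts }t}\delta(t)\chi(t/K)\Psi(t).$$
We show that $|\mathcal C|\ge cK$ implies the lower bound.

For a set $\mathcal S$ of observations, define
$$W_{\mathcal S}(s)=K^{-1}\sum_{i\in\mathcal S}\varepsilon_i\mathbb 1\{KX_i\le s\},\qquad\zeta_{\mathcal S}=-\big(\chi(\cdot/K)\,\kappa*W_{\mathcal S}\big)'.$$
If $\mathcal S$ is the sample of the tree, then on $\Omega$ we have $|W_{\mathcal S}-W|\le K^{-1/5}$ on $[0,K]$ and $|\Psi'|\le C\sqrt{\log K}$ there. Integration by parts and (8) give
$$\mathbb E\int KT_k(s/K)\,\zeta_{\mathcal S}(s)\,ds=\mathcal C+o(K).$$
Let $\zeta_n$ be built from all $n$ observations. It is centred, and $\mathbb E\zeta_n(s)^2\le Cn/k$. The terms from observations outside a subsample are centred and independent of its tree. Averaging over subsamples therefore gives
$$\mathcal C+o(K)=\mathbb E\int\big(K\bar T_{n,k}(s/K)-g(s)\big)\zeta_n(s)\,ds.$$
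By Cauchy–Schwarz, the square of the right side is at most $K^3\mathcal R(\bar T_{n,k})\cdot CKn/k$. So $|\mathcal C|\ge cK$ yields $\mathcal R(\bar T_{n,k})\ge ck^{1/3}/n$. Note that $\mathcal C$ does not depend on $n$.

#### A.4.3 Bounded $M$

Let $K^{-1/10}\le M\le M_0$. Take $\kappa=\kappa_0(\cdot/w)$, where $\kappa_0$ is a kernel with $\kappa_0(0)=1$. Two integrations by parts give $\mathcal C=\mathbb E\int\hat\Lambda\,(\chi(\cdot/K)\Psi)''$. Decompose $\hat\Lambda$ as in (8).

- $F$ is independent of $W$ and contributes zero.
- $W$ contributes $-\kappa(0)K\int\chi$, by the covariance of Brownian motion.
- $\Psi''(s)$ has standard deviation $O(w^{-1/2})$, so the remainder contributes at most $C(M_0)K(w^{-1/2}+o(1))$ in absolute value.

A large fixed $w$ gives $|\mathcal C|\ge cK$.

#### A.4.4 Growing $M$

It remains to find one kernel and one $c>0$ such that $\liminf\mathcal C/K\ge c$ whenever $M\to\infty$ and $M^2/K\to0$. By a subsequence argument, $\mathcal C\ge cK/2$ then holds on some range $M_0\le M\le\epsilon\sqrt K$, and all values of $h$ are covered.

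**Lemma 5.** *For every $A_0>0$ there are a kernel $\kappa$ and $\gamma>0$ such that, for all $\lambda\in[\lambda_0,1.1\lambda_0]$ and $s\ge0$, the process $\Psi_B=\kappa*B$ satisfies*
$$\mathbb E\,\Psi_B(Z_{\mathbb R}(0))^+\ge A_0\gamma,\qquad\mathbb E\,\Psi_B(Z_{\mathbb R}(0))^-\le\gamma,\qquad\mathbb E\,\Psi_B(Z_{[-s,s]}(0))\ge-\gamma.$$

*Proof.* Let $\Psi_0(t)$ be the mean of $B(t+v)-B(t)$ over $|v|\le w$. At $z=Z_{\mathbb R}(0)$ we have $\Psi_0(z)=G-\lambda w^2/12$, where $G$ is the mean of the nonnegative function $H_0(z+v)-H_0(z)$.

Suppose $G\le A_1w^2$. On the interval $[jw,(j+1)w]$ containing $z$, the integrals of $H_0$ over the two halves then differ by at most $2A_1w^3$. For fixed $j$ this difference is Gaussian with standard deviation $cw^{3/2}$, so the event has probability at most $CA_1w^{3/2}$. A union bound over $|jw|\le w^{-1/4}$, with Lemma 4(1), shows that $G/w^2\to\infty$ in probability as $w\to0$, uniformly in $\lambda$.

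Now let $z=Z_{[-s,s]}(0)$ and $0\le v\le w$. Let $z+v_+$ and $z-v_-$ be the points of $[-s,s]$ nearest to $z+v$ and $z-v$. Given $B$ on $[-s,s]$, the mean of $B(z+v)+B(z-v)-2B(z)$ is
$$B(z+v_+)+B(z-v_-)-2B(z)\ge-\tfrac\lambda4\big(v_+^2+v_-^2+2z(v_+-v_-)\big)\ge-\tfrac\lambda2v^2,$$
because $z(v_+-v_-)\le0$. So $\mathbb E\Psi_0(z)\ge-\lambda w^2/12$.

Take $w$ small and $\gamma=\lambda_0w^2$. Convolve $\Psi_0$ with a narrow, smooth, even probability density of compact support. The result has the form $\kappa*B$. By Lemma 4(1) and the continuity of $B$, this changes the values at the minimizers by at most $\gamma/2$ in $L^1$, uniformly in $s$ and $\lambda$. ∎

Fix this kernel, with $A_0$ to be chosen. Let $R=M^{1/4}$. For integers $j$ within $R$ of $K\operatorname{supp}\chi$, let $V_j=[j-R,j+R]$, and let $E_j$ be the event that
$$|W(t)-W(t')|\le(1+|t-t'|)^{1/2}\,(R+|t-j|+|t'-j|)^{1/4}\quad\text{for all }t,t'.$$
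A union bound over pairs of unit intervals gives $\mathbb P(E_j^c)\le Ce^{-c\sqrt R}$. On $E_j\cap\Omega$, Lemma 2 with $r=1$ shows that the cut of any regular cell satisfies
$$|\hat t-\tau|\le C(R+|\hat t-j|)^{1/4}. \tag{12}$$

*Selecting a cell without looking inside $V_j$.* A *$j$-cell* is a regular cell with length in $[2M,K^{3/4}]$ and $\tau\in[j,j+1)$. It contains $[j-M/2,j+M/2]$. Grow the tree with cuts in the interior of $V_j$ forbidden, follow the cell containing $V_j$, and let $C_j$ be the first $j$-cell met, if there is one. Then $C_j$ is measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by the covariates and by $W$ outside the interior of $V_j$.

Suppose that $E_j\cap\Omega$ holds and that no irregular node is cut in $V_j$. Then the true tree has a $j$-cell if and only if $C_j$ exists, and in that case $C_j$ is its only one. We check the two directions.

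- By (12), a true $j$-cell is cut within $R/2$ of $j$, so it is unique. The cuts of its ancestors avoid $V_j$, so it equals $C_j$.
- Suppose $C_j$ exists but is not a true node. Then some common ancestor, necessarily regular, has its true cut in $V_j$ and its restricted cut at distance at least $M/2$ from $j$. Both cuts satisfy (12), by the last sentence of Lemma 2. This is impossible for large $M$.

*Negligible terms.* By Lemma 1, only $O(K^{1/4})$ cuts in $KI_1$ belong to nodes longer than $K^{3/4}$, and only $O(R)$ windows contain the cut of an irregular node. Each corresponding term is $O(M\log K)$ on $\Omega$.

Any other cut in $[i,i+1)$ is the cut of some $C_j$, unless an event $E_j$ with $|j-i|\le R$ fails. A unit interval contains at most one cut. Over that interval, $|\delta|/M$ and $|\Psi|$ are dominated on $\Omega$ by variables with bounded moments. The failures therefore contribute $O(KM\sqrt R\,e^{-c\sqrt R})$ in expectation. All these amounts are $o(K)$, as is the cost of replacing $\chi(t/K)$ by $\chi(j/K)$.

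*The contribution of $C_j=[a,b]$.* Let $\hat t$ be its cut and $\lambda=g'(j)$. On $E_j\cap\Omega$ there are two cases.

- If $L\ge3M$, all grid points of $V_j$ are admissible, and $\lambda_0M/2\le\delta(\hat t)\le3\lambda_0M$. Thus $\delta\Psi\ge\lambda_0M(\Psi^+/2-3\Psi^-)$ at $\hat t$. Put $A=\mathbb R$ and $m=\tau$.
- If $L<3M$, both children are leaves, and $\delta(\hat t)=\lambda L/2+O(1)$. Thus $\delta\Psi\ge(\lambda L/2)\Psi-C|\Psi|$ at $\hat t$. Put $A=[a+M,b-M]$ and $m=(a+b)/2$.

Let $B$ be a Brownian motion independent of $\mathcal F_j$ with the same bridge as $W$ on $V_j$. Put $\eta=C(R^{-1/4}+M^2/K)$. On $\Omega$, outside an event of probability $Ce^{-c\sqrt R}$, the following hold whenever $C_j$ exists: $W-B$ has slope at most $\eta$ in absolute value on $V_j$, the hypotheses of Lemma 3 are satisfied, and $Z_A(m\pm C\eta)\in V_j$. Passing from grid points to real points costs $O(K^{-1}\log K)=o(\eta^2)$. Lemma 4(4) gives
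$$Z_A(m-C\eta)-\eta\le\hat t\le Z_A(m+C\eta)+\eta.$$
These bounds also enclose $Z_A(m)$. By Lemma 4(1) and 4(2), they have uniformly light tails, and their conditional means differ by $o(1)$. Since $\kappa$ annihilates linear functions, $\Psi(\hat t)=\Psi_B(\hat t)$. The derivative of $\Psi_B$ is a smooth stationary Gaussian process. So replacing $\Psi(\hat t)$ by $\Psi_B(Z_A(m))$ costs $o(1)$ in conditional $L^1$. The exceptional events again cost $o(K)$ in total.

By Lemma 5, the conditional contribution of $C_j$ is at least $\lambda_0M\gamma(A_0/2-3-o(1))$ in the first case. It is at least $-\lambda_0M\gamma(2+o(1))$ in the second.

*Summation.* There are at most $K/M$ cuts. Every interval of length $3M$ contains the cut of a node of length at least $3M$, namely the smallest node containing that interval. Hence the expected $\chi$-weighted number of cells $C_j$ of the first kind is at least $c_1K/M$, and that of the second kind is at most $C_1K/M$. The constants $c_1,C_1$ depend only on $\chi$. Therefore
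$$\liminf\mathcal C/K\ge\lambda_0\gamma\big(c_1(A_0/2-3)-2C_1\big),$$
which is positive for large $A_0$. ∎

### A.5 Proof of Theorem 3

By a finite covering, we may assume that $I$ lies in the interior of $I_1$ and that $I_0$ lies in the neighbourhood of Assumption 3. Lemma 1 and (10) apply to the population tree, so its depth-$d$ cells meeting $KI_1$ have length $\asymp K2^{-d}$. Put $\bar L=K2^{-D}$. By hypothesis, $\bar L\gg(\log K)^{1/3}$.

The left sides of (4), (5) and (6) all have the form $\mathbb E\int_I(T-f)(T'-f)$. The two trees are respectively identical, independent, or grown on two independently drawn subsamples. Set $\varrho=1$, $0$ or $k/n$ accordingly.

With probability $1-o(1)$, the two noise walks are within $K^{-1/5}$ of standard Brownian motions $B,B'$ with correlation $\varrho$. In the third case this is seen as follows. Embed the errors of the shared observations, and of the two unshared groups, in independent Brownian motions $B^0,B^1,B^2$. Among the first $i$ points of either subsample, $\varrho i+O(\sqrt{k\log k})$ are shared, by Hoeffding's inequality. The modulus of continuity then gives the approximation, with $B(s)=B^0(\varrho s)+B^1((1-\varrho)s)$ and $B'$ defined likewise from $B^2$.

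#### A.5.1 Crude bounds on the errors

Match each node to the population node with the same sequence of turns. Its *error* $e$ is its cut minus the population cut. Let $e_a,e_b$ be the errors of its ends.

For any fixed number of levels, $e=o(K)$ on $\Omega$, by uniform convergence of the criterion and uniqueness of its maximizer. Assumption 3 gives $\partial_t\varphi\ne0$ at the population cut. So Lemma 2(1) yields $|e|\le C(r+\omega_r(\hat t)+|e_a|+|e_b|)$ at these levels. At later levels $d$ the cells are regular, and Lemma 2(2) with (10) gives
$$|e|\le(1+C2^{-d})\max(|e_a|,|e_b|)+C(r+\omega_r(\hat t)). \tag{13}$$

Take $r=(\log K)^{1/3}$. Then all errors are $O(\log^{4/3}K)$ on $\Omega$. In cells shorter than $\log^3K$, each child has half the length of its parent up to $O(r)$, and $r=o(\bar L)$. By induction, depth-$d$ cells have length $\asymp K2^{-d}$. Lemma 1 thus applies at each level, which justifies the use of Lemma 2. It also follows that $|\mathcal T-g|\le C\bar L$ near $KI$, and that the noise in each leaf mean is $o(\bar L)$.

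If $\bar L\ge\log^3K$, all errors are $o(\bar L)$. Both trees are then within $o(1/N)$ of the population fit in $L^2(I)$. Since $z\to0$, the theorem follows.

So assume $\bar L<\log^3K$, in which case $D\sim\log_2K$. Put
$$d_0=\lceil20\log_2\log K\rceil,\qquad d_1=\lfloor\log_2K\rfloor-d_0.$$
Fix $x\in I$, and let $\lambda=f'(x)$. Let $Q$ be the population cell of depth $d_1$ containing $Kx$, so that $|Q|\asymp\log^{20}K$. Let $e_d$ be the error at level $d$ along the population path of $x$.

With probability $1-o(1)$, we have $\omega_1\le\log\log K$ within $\log^2K$ of $Q$ and of every population cut on this path. Then (13) with $r=1$ gives $|e_d|\le C(\log\log K)^2$ for $d\le d_0$.

#### A.5.2 Reduction to a martingale

For $d_0<d\le d_1$, the windows of half-width $\log^2K$ around the population cuts are disjoint. Recentre the increments of $(B,B')$ on each window and extend them independently. This gives independent pairs $(B_d,B_d')$ with correlation $\varrho$. Let $Z_d$ be $Z_{\mathbb R}$ computed from $B_d$.

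Let $\eta=(\log K)^{-2}$, and let $l(d),r(d)$ index the ends of the cell split at level $d$. By (9), Lemma 3 applies in each window, with centre $m=(e_{l(d)}+e_{r(d)})/2$ in the recentred coordinate. By Lemma 4(1) and 4(4), with probability $1-o(1)$,
$$Z_d(m-C\eta)-\eta\le e_d\le Z_d(m+C\eta)+\eta\qquad(d_0<d\le d_1). \tag{14}$$

Define ideal errors by $\tilde e_d=0$ for $d\le d_0$, and afterwards by
$$m_d=\tfrac12(\tilde e_{l(d)}+\tilde e_{r(d)}),\qquad\tilde e_d=Z_d(m_d)=:m_d+\xi_d.$$
Given the past, $\xi_d$ has the law of $(4/\lambda)^{2/3}Z$. Its mean is zero and its variance is $v=(4/\lambda)^{4/3}\mathbb V[Z]$.

Run the two bounds in (14) as recursions, started from $\pm C(\log\log K)^2$. By monotonicity they enclose both $e_d$ and $\tilde e_d$. Since $\mathbb EZ_d(m)=m$, their expected difference is at most $C(\log\log K)^2+CD\eta$. Hence $e_d-\tilde e_d=o_P(\bar L)$ at both ends of $Q$.

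Let $y\in[0,1]$ have the turns of $x$ as its binary digits, and put $w_d=2\operatorname{dist}(2^{d-1}y,\mathbb Z)$. The map $x\mapsto y$ is bi-Lipschitz on $I$. By the ergodic theorem for the doubling map, for almost every $x$,
$$d^{-1}\sum_{i\le d}w_i^2\to1/3.$$
Fix such an $x$. The recursion is midpoint displacement, so $m_d$ is the sum of the earlier $\xi_i$ weighted by the same tent functions, evaluated at a point within $2^{-d}$ of $y$. The $i$th tent is $2^i$-Lipschitz. Therefore
$$\mathbb E\Big(m_d-\sum_{d_0<i<d}w_i\xi_i\Big)^2\le C. \tag{15}$$
For the same reason, the ideal errors at both ends of $Q$ equal $\Xi+O_P(1)$, where $\Xi=\sum_{d_0<i\le d_1}w_i\xi_i$.

Use primes for the second tree, and consider the martingale $G_d=\sum_{d_0<i\le d}w_i(\xi_i-\xi_i')$. If $\varrho=1$, it vanishes. In the other two cases, $(1-\varrho)D\to\infty$.

#### A.5.3 The two trees separate

**Lemma 6.** *Let $\xi=Z_{\mathbb R}(m)-m$ and $\xi'=Z'_{\mathbb R}(m')-m'$ be computed from Brownian motions with correlation $\varrho\in[0,1)$. Then $\mathbb E(\xi-\xi')^2\to2v$ as $|m-m'|\to\infty$, uniformly in $\varrho$. For all $m,m'$,*
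$$\mathbb P(|\xi-\xi'|\ge1)\ge c\sqrt{1-\varrho}.$$

*Proof.* For large $|m-m'|$, Lemma 4(1) lets us replace the minimizers by minimizers over disjoint intervals, which are independent. This proves the first claim, and the second when $|m-m'|$ exceeds some constant $A-1$.

For the remaining case, translation, symmetry and monotonicity reduce the claim to
$$\mathbb P\big(Z_{\mathbb R}(0)\ge A,\ Z'_{\mathbb R}(0)\le0\big)\ge c\sqrt{1-\varrho}.$$
Let $\mu_-=\min_{t\le0}H_0(t)$, $\mu_+=\min_{t\ge A}(H_0(t)-B(A))$ and $\vartheta=\mu_--\mu_+$. Let $E$ be the event that $\mu_\pm\in[-11,-10]$ and that the bridge of $B$ on $[0,A]$ is bounded by $1$ in absolute value. Then $\mathbb P(E)>0$.

The two motions are conditionally i.i.d. given their common component, so $\mathbb P(E\cap E')\ge\mathbb P(E)^2$. By symmetry, $E\cap E'\cap\{\vartheta'\le\vartheta\}$ has probability at least $\mathbb P(E)^2/2$. The pair $(B(A),B'(A))$ is independent of all the variables defining this event. Its Gaussian density gives conditional probability at least $c\sqrt{1-\varrho}$ to
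$$\vartheta-\sqrt{1-\varrho}<B(A)<\vartheta<B'(A)<\vartheta+\sqrt{1-\varrho}.$$
On the resulting event, both objectives are at least $-3$ on $[0,A]$. The first has its minimum to the right of this interval and the second to the left. ∎

For $|s|\le A$, the function $\sqrt{1+s^2}$ exceeds its tangent at $s$, at distance $u$, by at least $c_A\min(u^2,1)$. Summing the expected increments along the martingale and using Lemma 6,
$$c_A\sqrt{1-\varrho}\,\sum_dw_d^2\,\mathbb P(|G_{d-1}|\le A)\le\mathbb E\sqrt{1+G_{d_1}^2}\le C\sqrt D.$$
The sum on the left is therefore $o(D)$ for each $A$.

Let $q_d$ be the conditional variance of $\xi_d-\xi_d'$, and put $\epsilon_d=\mathbb E|q_d-2v|$. By (15), $m_d-m_d'-G_{d-1}$ is bounded in $L^2$. Lemma 6 now gives $\sum_dw_d^2\epsilon_d=o(D)$.

For small $\theta$, Taylor's formula yields
$$\mathbb Ee^{\mathrm i\theta G_d}=(1-\theta^2w_d^2v)\,\mathbb Ee^{\mathrm i\theta G_{d-1}}+O\big(\theta^2w_d^2(\epsilon_d+|\theta|)\big). \tag{16}$$
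First take $\theta$ of order $D^{-1/2}$. Iterating (16) shows that $G_d/\sqrt D$ is asymptotically normal with variance $2vd/(3D)$. So for each fixed $p>0$, $|G_d|\to\infty$ in probability and $\epsilon_d\to0$, uniformly over $pD\le d\le d_1$.

Now let $\theta\to0$ at any rate, and iterate (16) up to $d_1$. We have
$$\sum_d\theta^2w_d^2v\prod_{i>d}(1-\theta^2w_i^2v)\le1.$$
The remainders from levels $d\ge pD$ therefore add up to $o(1)$. Those from earlier levels add up to at most $Cp\,\theta^2De^{-c\theta^2D}\le Cp$, for $p<1/2$. Letting $p\to0$,
$$\mathbb Ee^{\mathrm i\theta(\Xi-\Xi')}=e^{-\theta^2vD/3}+o(1). \tag{17}$$

#### A.5.4 Averaging the sawtooth

Let $L_x=|Q|2^{d_1-D}$, which equals $(1+o(1))K\ell(x)$ by (10). There are $O(\log\log K)$ levels below $d_1$. By Lemma 2, with probability $1-o(1)$ every cut below the node matched to $Q$ is within $C\log\log K$ of the midpoint of its cell. So, uniformly up to $o_P(\bar L)$, these cuts form the regular grid of spacing $L_x$ on $Q$, shifted by $\Xi$.

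Let $\psi(u)=\frac12-(u-\lfloor u\rfloor)$, and let $s_0$ be the left end of $Q$. In root mean square over $Q$,
$$KT(s/K)-g(s)=\lambda L_x\,\psi\Big(\frac{s-s_0-\Xi}{L_x}\Big)+o_P(\bar L).$$
Neighbourhoods of the ends of $Q$ are negligible here, because $|Q|\asymp\log^{20}K$. By Parseval's identity, the mean over $Q$ of the product of the two rescaled estimation errors is
$$\lambda^2L_x^2\sum_{j\ge1}\frac{\cos\big(2\pi j(\Xi-\Xi')/L_x\big)}{2\pi^2j^2}+o_P(\bar L^2).$$
This mean is $O(\bar L^2)$ when $\Omega$ holds for both trees, so we may take expectations.

For $\varrho=1$, the leading term is $\lambda^2L_x^2/12$. In the other two cases, (17) with $\theta=2\pi j/L_x$ gives
$$\frac{\lambda^2L_x^2}{12}\,\Theta\Big(\frac{vD}{3L_x^2}\Big)+o(\bar L^2).$$
This holds for almost every $x$. Integrating over $I$ by dominated convergence and dividing by $K^2$ proves (4)–(6). ∎

### A.6 Proof of Proposition 2

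Fix $x\in[1/4,3/4]$. Let $\mathcal J$ consist of the $\lceil16hn/k\rceil$ observations of the full sample nearest to $x$ on each side. They exist with probability tending to one. By Chebyshev's inequality, at least half of all subsamples contain $2h$ or more points of $\mathcal J$ on each side of $x$. For those subsamples, all observations in the leaf of $x$ belong to $\mathcal J$.

Write $\varepsilon_i=\bar\varepsilon\,\mathbb 1\{i\in\mathcal J\}+\varepsilon_i'$, where $\bar\varepsilon$ is the mean error over $\mathcal J$. Given the covariates, $\bar\varepsilon$ is independent of $(\varepsilon_i')$. For each subsample, take the largest absolute mean of $f(X_i)-f(x)+\varepsilon_i'$ over all runs of $h$ to $2h-1$ consecutive points that contain a neighbour of $x$. Let $V$ be the average of these maxima over subsamples. On $\{\bar\varepsilon\ge0\}$,
$$\bar T_{n,k}(x)-f(x)\ge\bar\varepsilon/2-V.$$

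As in (3), $\mathbb EV\le C(h^{-1/2}+h/k)\le C_1h^{-1/2}$. So, with probability at least $1/2$, the set $\mathcal J$ exists and $V\le4C_1h^{-1/2}$. Conditionally, $\bar\varepsilon$ is centred Gaussian with variance $1/|\mathcal J|\ge c\alpha/h$. It exceeds $10C_1h^{-1/2}$ with probability at least $c_\alpha$. The error at $x$ is then at least $C_1h^{-1/2}$. Integrating over $x$ completes the proof. ∎
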